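# Rounding via Curves: Deterministic Approximation of Group Steiner Trees with Small Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

On a tree, the group Steiner tree problem with $k$ groups of size at most $N$ can be approximated within $O(\log N\log k)$. On a general $n$-vertex graph, embedding into trees multiplies this ratio by $\log n$. Recent algorithms avoid the embedding and achieve $O(\log m\log k)$, where $m=\min\{n,k\}$, but this guarantee does not improve when the groups are small.

For every fixed $\varepsilon>0$, we give a *deterministic* polynomial time algorithm with ratio $O(\log N\log k\log^{\varepsilon}m)$ on all undirected graphs with nonnegative edge costs. This improves on the best previous ratios whenever $\log^{1+\delta}k\le N\le 2^{\log^{1-\delta}m}$ for a fixed $\delta>0$. For groups of size polylogarithmic in $k$, the ratio is $O(\log^{1+\varepsilon}k)$. For groups of size $m^{\Omega(1)}$ it gives no improvement.

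The algorithm rounds a linear program on a tree of recursive decompositions of a tour. It samples the parts of the tour that move steadily away from a fixed point. Where the fractional solution is dense, it buys a Steiner tree instead of sampling.

## 1 Introduction

In the group Steiner tree problem we are given an undirected graph on $n$ vertices with nonnegative rational edge costs, and $k$ sets of vertices called groups. We seek a cheapest tree that meets every group. Throughout, $N$ is the largest group size and $m=\min\{n,k\}$. Logarithms are binary, and are taken to be at least 1 in asymptotic bounds.

Garg, Konjevod and Ravi [8] obtained a ratio of $O(\log N\log k)$ on trees. They extended it to general graphs through Bartal's probabilistic tree embeddings [1]. Charikar, Chekuri, Goel and Guha [4] made both steps deterministic, with a ratio of $O(\log^2 n\log k\log\log n)$. With the optimal embedding of [7], the approach gives $O(\log N\log k\log n)$.

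Three recent papers dispense with the embedding. Chen and Zhu [6] obtain $O(\log^{1+\varepsilon}n\log k/\log\log n)$, Hajiaghayi and Yun [11] obtain $O(\log n\log k)$, and Belgi and Nutov [2] obtain $O(\log m\log k)$. These bounds no longer depend on the group size, and Belgi and Nutov point out that theirs does not imply $O(\log N\log k)$. We show that general graphs come within a factor $\log^\varepsilon m$ of this bound.

**Theorem 1.1** *For every fixed $\varepsilon>0$ there is a deterministic polynomial time algorithm for the group Steiner tree problem on undirected graphs with nonnegative edge costs whose approximation ratio is*
$$O(\log N\cdot\log k\cdot\log^{\varepsilon}m).$$

### The General Paradigm

It suffices to find a tree whose cost per newly covered group is small. We do so in four steps.

1. Build a tree of polynomial size whose nodes describe time intervals of a tour. Mark a node as *continuing* if the tour makes steady progress away from a reference point during its interval. Otherwise mark it as *fresh* and reset the reference point.

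2. Solve a linear program that selects a fractional tour in this tree.

3. Sample a curve by expanding continuing nodes only. Distance from the reference point nearly determines which piece of the curve can serve a given vertex. This limits the flow that is wasted on serving a group more than once.

4. Below the fresh nodes of the curve, buy a Steiner tree through the places where the fractional solution is dense. Sample the remaining nodes independently, and return to step 3 with each of them.

Steps 1 and 2 build on earlier work. Describing a tour by approximate interval endpoints, priced by ratios of ball sizes, is due to [6, 11]. The random shift and the waiting times in Lemma 2.2 follow [11]. The linear program is of the type used in [6], where rounding loses the branching factor times the depth of the tree. Our contribution is the marking in step 1 and the rounding in steps 3 and 4, which replace the depth by $\log N$.

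Several classical ideas enter the proof. Separating monotone from wasteful parts of a walk goes back to Blum *et al.* [3], and a similar accounting appears in Jones's traveling salesman theorem [13]. Step 3 is analyzed with the weighted majority argument of Littlestone and Warmuth [14] and the second moment method, in the spirit of [8]. Step 4 uses Whitney and Vitali type covering arguments. As in [4], we derandomize with a pessimistic estimator [15].

### Applications

Besides the $O(\log m\log k)$ ratio of [2], there are two bounds to compare with. Slavík [16] gives a ratio of $O(N)$. A ratio of $O(\log^2k/\log\log k)$ is achievable in quasi-polynomial time [5, 10]. For fixed $\delta>\varepsilon$, Theorem 1.1 is asymptotically better than all three when
$$\log^{1+\delta}k\le N\le 2^{\log^{1-\delta}m}.$$
For example, if $n\ge k$ and $N=\log^2k$, the best polynomial time ratio drops from $O(\log^2k)$ to $O(\log^{1+\varepsilon}k)$. If $n\ge k$ and $N=2^{\sqrt{\log k}}$, it drops to $O(\log^{3/2+\varepsilon}k)$. Doubling the tree gives the same bounds for the shortest closed walk that visits every group.

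We do not improve the worst case over all group sizes. For $N=m^{\Omega(1)}$ the ratio of [2] is better than ours. With unrestricted group sizes, no ratio $\log^{2-\delta}k$ is achievable unless NP has quasi-polynomial Las Vegas algorithms [12].

Section 2 constructs the tree of intervals and proves its geometric properties. Section 3 gives the linear program and the rounding procedure.

## 2 Deterministic construction of the interval tree

By trying all vertices, we may assume that the solution must contain a given root $r$. Suppose that we know a number $U\ge\mathrm{OPT}>0$, and that $k'\ge1$ groups remain to be covered.

Fix integers $b\ge2$ and $s\ge1$ with $b^s\ge\log m+6$. Let $L=b^h$ be the least power of $b$ that is at least $16m$, and put $\delta_j=b^{j-s}$. Then
$$L<16mb,\qquad h+1\le b^s,\qquad \delta_j\le b^j/6 .$$

**The metric.** Let $\eta=16U/L$. Keep the vertices within distance $U$ of $r$. Join each pair of them, at distance $a$ say, by a new path of $\max\{1,\lceil a/\eta\rceil\}$ unit edges. Let $(X,d)$ be the shortest path metric of this new graph, so that $2\le|X|\le n^2L$. We write $B(z,a)$ for a closed ball.

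From now on an *edge* is any pair of points of $X$, with length given by $d$. A connected set of edges of length $\ell$ yields a tree in the input graph of cost at most $\eta\ell$ that contains all of its original vertices.

**Nets and prices.** For $0\le j<h$, scan the points $z\in X$ in nonincreasing order of $|B(z,\delta_j)|$. Add $z$ to $Y_j$ if it is farther than $2\delta_j$ from all points added so far. Every $z$ then has a representative $\pi_j(z)\in Y_j$ with
$$d(z,\pi_j(z))\le2\delta_j,\qquad |B(\pi_j(z),\delta_j)|\ge|B(z,\delta_j)|.$$
The map $\pi_0$ is the identity. For $p\in Y_j$ define
$$\chi_j(p)=|B(p,5b^{j+1})|\,/\,|B(p,\delta_j)|\ \ge 1 .$$
For every $z\in X$, telescoping gives
$$\prod_{j=0}^{h-1}\chi_j(\pi_j(z))\le\prod_{j=0}^{h-1}\frac{|B(z,b^{j+4})|}{|B(z,b^{j-s})|}\le|X|^{s+4}.\tag{1}$$
Put $W=|X|^{32(s+4)}$.

Each node $u$ of the tree has a level, endpoints $p_u,q_u\in X$, and a radius $\rho_u$. It also has a 1-Lipschitz *height function* $\phi_u$ on $X$ and a *window* $(\alpha_u,\beta_u]$. We write $\delta(u)=\delta_j$ if $u$ has level $j$.

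**Definition 1** *The root $u_0$ of the* interval tree *$\mathcal T$ has level $h$, both endpoints $r$, radius $L$ and price 1. The children of a non-leaf node $u$ of level $j+1$ have level $j$. They are all tuples $(i,p,q,y,y',\rho)$ with the following properties.*

1. *$1\le i\le b$, $\;p,q\in Y_j\cap B(p_u,\rho_u)$, and $d(p,q)\le\rho$.*
2. *$y,y',\rho$ are multiples of $\delta_j$, with $\alpha_u\le y\le y'\le\beta_u$, $\;y'-y\le b^j$, and $\delta_j\le\rho\le2b^j$.*
3. *If $i=1$ then $d(p,p_u)\le4\delta_{j+1}$. If $i=b$ then $d(q,q_u)\le4\delta_{j+1}$.*

*Such a child has slot $i$, endpoints $p,q$ and radius $\rho$. Its price is $\chi_j(p)\chi_j(q)$ times the price of $u$. It is a* leaf *if $j=0$ or its price exceeds $W$.*

*The child is* continuing *if it is not a leaf, $y'-y\ge\rho/2$, and $|\phi_u(p)-y'|\le\rho$. It then has height function $\phi_u$ and window $(y,y']$.*

*All other nodes, including the root and the leaves, are* fresh. *A fresh node $e$ has height function $d(p_e,\cdot)$ and window $(0,\rho_e]$.*

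A *chain* at $u$ is a sequence of children $c_1,\dots,c_b$ with slots $1,\dots,b$ such that $q_{c_i}=p_{c_{i+1}}$ and $y'_{c_i}=y_{c_{i+1}}$. The *region* of $u$ is
$$R_u=\{v: d(v,p_a)\le\rho_a\text{ and }\phi_a(v)\le\beta_a\text{ for }a=u\text{ and all ancestors }a\text{ of }u\}.$$
A leaf $u$ *serves* $v$ if it has level 0 and $v=p_u\in R_u$.

**Lemma 2.1** *The tree $\mathcal T$ has $(nb)^{O(s)}$ nodes.*

**Proof:** Let $u$ be a non-leaf node of level $j+1$. For $p\in Y_j\cap B(p_u,\rho_u)$, the balls $B(p,\delta_j)$ are disjoint subsets of $B(p_u,3b^{j+1})$. The latter ball lies inside each $B(p,5b^{j+1})$. Hence $\sum_p1/\chi_j(p)\le1$.

There are $b^{O(s)}$ choices of $(i,y,y',\rho)$. So the reciprocal prices of the children of $u$ sum to at most $b^{O(s)}$ times the reciprocal price of $u$. Over the whole tree they sum to $L^{O(s)}$. There are therefore at most $WL^{O(s)}$ non-leaf nodes, each with at most $|X|^2b^{O(s)}$ children. □

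A *complete subtree* contains the root, and below each of its non-leaf nodes it contains exactly the children in one chain.

**Lemma 2.2** *There is a complete subtree whose fresh nodes have total radius at most $15L$ and whose leaves serve vertices of at least $k'/2$ uncovered groups.*

**Proof:** *The walk.* Assign each uncovered group to one of its vertices in an optimal tree. At most $m$ vertices are used. Say that $v$ receives $k_v$ groups. Doubling and shortcutting the tree gives a closed walk from $r$ through these vertices with at most $L/8+m+1$ unit steps. Let it wait at each $v$ for $\lceil Lk_v/(8k')\rceil$ further steps. It now has at most $L/4+3m\le L/2$ steps. Write it as $(w_t)_{t\in\mathbb Z}$, with $w_t=r$ for $t\le0$ and for $t\ge L/2$.

*The shift.* Choose $\sigma$ uniformly from $\{0,\dots,L/b-1\}$. Divide $[-\sigma,L-\sigma]$ recursively into $b$ equal parts, so that intervals of level $j$ have length $b^j$. For $j<h$, give an interval $I=[t,t']$ of level $j$ the data
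$$p=\pi_j(w_t),\qquad q=\pi_j(w_{t'}),\qquad \rho=\Big\lceil\max_{t''\in I}d(p,w_{t''})\Big\rceil_j+2\delta_j,$$
where $\lceil\cdot\rceil_j$ rounds up to a multiple of $\delta_j$. Then $\rho\le b^j+4\delta_j\le2b^j$.

The price of a step $[t,t+1]$ with $0\le t<L/2$ is the product of $\chi_j(p)\chi_j(q)$ over the intervals of levels $j<h$ that contain it. Its interval of level $j$ starts at a uniformly random point of $\{t-b^j+1,\dots,t\}$. So for each $j$, a fixed integer is the left end for at most one step in expectation, and likewise the right end. Each kind of end ranges over at most $L$ integers.

By (1), the expected sum of the logarithms of the step prices is at most $2L(s+4)\log|X|$. Fix a $\sigma$ that meets this bound. Then at most $L/16$ steps have price above $W$. The vertices all of whose waiting steps have such a price account for at most $k'/2$ groups.

*The nodes.* We map intervals to nodes from the top down, stopping at leaves. For a node $u$ with interval $I=[t_0,t_b]$ we maintain
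$$\max_{t\in I}\phi_u(w_t)\le\beta_u\tag{2}$$
and, unless $u$ is the root,
$$\phi_u(w_{t_0})\le\alpha_u+2\delta(u),\qquad \max_{t\in I}\phi_u(w_t)\ge\beta_u-3\delta(u).\tag{3}$$
For fresh nodes these follow from the choice of $p$ and $\rho$.

Let $u$ be a non-leaf node of level $j+1$ whose interval is cut at $t_0<\dots<t_b$. Put
$$y_i=\max\Big\{\alpha_u,\ \Big\lceil\max_{t_0\le t\le t_i}\phi_u(w_t)\Big\rceil_j\Big\}.$$
Map the $i$th subinterval to $c_i=(i,p,q,y_{i-1},y_i,\rho)$. Properties 1 and 3 of Definition 1 follow from the triangle inequality. Property 2 follows from (2) and the Lipschitz property of $\phi_u$. The nodes $c_i$ form a chain.

Suppose that $y_i>y_{i-1}$. Then the running maximum of $\phi_u$ increases during the $i$th subinterval, so the maximum over that subinterval lies in $(y_i-\delta_j,y_i]$. It follows that $|\phi_u(p)-y_i|\le\rho$. Also $\phi_u(w_{t_{i-1}})\le y_{i-1}$. This proves (2) and (3) for continuing children. Writing $\Delta_c=y'_c-y_c$, it also shows that a fresh non-leaf child $c$ has $\Delta_c<\rho_c/2$.

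A step $[t,t+1]$ of price at most $W$ is mapped to a leaf of level 0. By (2) and the choice of radii, this leaf serves $w_t$. So vertices of at least $k'/2$ groups are served.

*The radii.* By (3), every non-leaf node $u\ne u_0$ of the subtree satisfies
$$\beta_u-\alpha_u\le5\delta(u)+\sum_{c\text{ child of }u}\Delta_c .$$
Sum this over all such $u$. The terms $\delta(u)$ sum to at most $(h+1)L/b^s\le L$. A continuing node contributes $\Delta$ on the left and at most $\Delta$ on the right. A fresh non-leaf node other than the root contributes $\rho$ on the left and at most $\rho/2$ on the right. The intervals of the leaves partition the root interval, so the leaves contribute at most $L$ on the right.

Thus the fresh non-leaf nodes other than the root have total radius at most $12L$. The leaves add at most $2L$ and the root adds $L$. □

**Definition 2** *A* strand *from a non-leaf node $u$ is obtained by choosing a chain at $u$ and, recursively, at every continuing node of a chosen chain. The nodes at which chains are chosen are* expanded. *The members of the chosen chains are* picked.

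*The* curve *of the strand has the edges $p_ap_{c_1}$ and $q_{c_b}q_a$ for each expanded node $a$ with chain $c_1,\dots,c_b$, and the edge $p_cq_c$ for each fresh picked node $c$.*

The curve of a strand $\gamma$ is a walk from $p_u$ to $q_u$ that passes through $p_c$ for every picked $c$. Its length satisfies
$$\ell(\gamma)\le8\sum_{a\text{ expanded}}\delta(a)+\sum_{c\text{ fresh, picked}}\rho_c .\tag{4}$$

All expanded nodes of a strand have the same height function $\phi$. Their windows are nested along paths of $\mathcal T$ and disjoint within a level. In particular, if the strand starts at a fresh node $e$, then every expanded node has radius at most $2\rho_e$.

For a continuing child $c$ of $u$, define its *core* to be $\{v:\phi(v)\le\beta_c\}$ if $\alpha_c=\alpha_u$, and $\{v:\alpha_c<\phi(v)\le\beta_c\}$ otherwise. The continuing nodes of a chain have disjoint cores.

**Lemma 2.3** *Consider a downward path of continuing nodes and a point $v$ in the region of its last node. Then $v$ lies outside the cores of at most $s+4$ nodes of the path.*

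**Proof:** Suppose that $v$ misses the core of a node $c$ of the path, with parent $u$. Since $\phi(v)\le\beta_c$, we have $\phi(v)\le\alpha_c$ and $\alpha_c\ge\alpha_u+\delta(c)$. The value $\alpha$ never decreases along the path. So if the second miss occurs at level $j$, every node $a$ from there on has $\alpha_a-\phi(v)\ge\delta_j$.

On the other hand, $\phi(v)\ge\phi(p_a)-\rho_a\ge\beta_a-2\rho_a$. If $a$ has level $j'$, then $b^{j-s}\le2\rho_a\le4b^{j'}$, and so $j'\ge j-s-2$. Hence at most $s+3$ misses follow the first. □

**Lemma 2.4** *There is an integer $M=O(bs^2\log b)$ such that the following holds for every strand, every $z\in X$ and every $\tau>0$. At most $M$ picked nodes $c$ satisfy $d(p_c,z)\le\tau$ and $\rho_c\le\tau\le8\rho_u$, where $u$ is the parent of $c$.*

**Proof:** Each parent has $b$ picked children, so it is enough to count parents. If such a parent $u$ has level $j$, then $b^{j-1-s}\le\tau\le16b^j$. This leaves $O(s)$ values of $j$. It also gives $\tau/8\le\rho_u\le2b^{s+1}\tau$, so $\rho_u$ lies in one of $O(s\log b)$ ranges $[a,2a)$.

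Fix the level and the range, and set aside the first node of the strand. Every remaining parent $u$ is continuing, so
$$|\phi(z)-\beta_u|\le d(z,p_c)+d(p_c,p_u)+\rho_u\le10\rho_u<20a .$$
The windows of these parents are disjoint and have length at least $a/2$. So there are at most 81 of them. □

## 3 The group Steiner tree problem

We now find a tree of low cost per newly covered group. Section 3.1 gives the linear program. Section 3.2 shows that the dense part of a fractional solution is cheap to connect. Section 3.3 uses this to round the solution.

### 3.1 Obtaining a tree LP

View a child $(i,p,q,y,y',\rho)$ of $u$ as an arc from $(i-1,p,y)$ to $(i,q,y')$. This defines a layered graph $\mathcal G_u$ whose paths from layer 0 to layer $b$ are the chains at $u$.

The LP has nonnegative variables $x_u$ and $f_u(g,v)$, for every node $u$, uncovered group $g$ and $v\in g$. We require $x_{u_0}=1$. For every non-leaf $u$, we require that the values $x_c$ of its children form a flow of value $x_u$ from layer 0 to layer $b$ of $\mathcal G_u$. The other constraints are:

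$$\begin{array}{rcll}
f_u(g,v)&=&\sum_{c\text{ child of }u}f_c(g,v)&\quad u\text{ not a leaf}\\
f_u(g,v)&=&0&\quad u\text{ a leaf that does not serve }v\\
\sum_{v\in g}f_u(g,v)&\le&x_u&\quad\text{all }u,\,g\\
\sum_{e\text{ fresh}}x_e\rho_e&\le&15L&\\
\sum_{g}\sum_{v\in g}f_{u_0}(g,v)&\ge&k'/2.&
\end{array}$$

The LP is feasible. Take the subtree of Lemma 2.2 and route each served group to one leaf that serves it.

Fix a solution and delete the nodes with $x_u=0$. Note that $f_u(g,v)>0$ implies $v\in R_u$. Decomposing the flow in $\mathcal G_u$ into paths gives a distribution $\mathcal D_u$ on at most $|\mathcal T|$ chains, in which each child $c$ appears with probability $x_c/x_u$.

Drawing chains independently from these distributions defines a random strand from $u$. Let $\bar\ell(u)$ be the expected length of its curve, with $\bar\ell(u)=0$ for a leaf. For a fresh node $e$, put $A(e)=\rho_e+\bar\ell(e)$.

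**Lemma 3.1** $\ \sum_{e\text{ fresh}}x_eA(e)\le38L$.

**Proof:** Weight the strands from each fresh node $e$ by $x_e$ times their probability. Then every non-leaf node $u$ is expanded with total weight $x_u$, and every non-root node $c$ is picked with total weight $x_c$. The values $x_u$ on level $j$ sum to at most $b^{h-j}$, so $\sum_ux_u\delta(u)\le L$. By (4), $\sum_ex_e\bar\ell(e)\le8L+15L$. The radii add at most $15L$. □

### 3.2 Buying the dense part

We use two facts.

**Fact 1** (Goemans and Bertsimas [9]) *In a graph with nonnegative edge lengths, suppose that nonnegative capacities give capacity at least 1 to every cut that separates a given set of terminals. Then a minimum spanning tree of the terminals in the shortest path metric has length at most twice the sum, over all edges, of capacity times length.*

**Fact 2** *Suppose that two or more points $z_i$ lie on a walk of length $\ell$, and that $d(z_i,z_j)\ge a_i+a_j$ for $i\ne j$. Then $\sum_ia_i\le\ell$.*

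For Fact 2, visit the points in the order of the walk and return to the first. This tour has length at least $2\sum_i a_i$ and at most $2\ell$.

Let $\mathcal Q$ be a nonempty set of fresh nodes, none an ancestor of another. Let $\Gamma\subseteq X$ contain $p_e$ for every $e\in\mathcal Q$. Consider the forest of subtrees rooted at the nodes of $\mathcal Q$. For $u$ in the subtree of $e\in\mathcal Q$, put $\bar x_u=x_u/x_e\le1$. A *frontier* is a set of nodes that meets every root-to-leaf path of the forest exactly once. The nodes of the forest strictly above it are *inner*.

**Lemma 3.2** *In time polynomial in the size of the LP and its solution, we can find a frontier $\mathcal F$, a set $\Gamma'\supseteq\Gamma$, and a set of edges $E'$ connecting every point of $\Gamma'$ to $\Gamma$, with the following properties.*

(a) *For every $v\in X$, the non-leaf nodes $c\in\mathcal F$ with $v\in R_c$ satisfy $\sum\bar x_c\le1/3$.*

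(b) *Let $\mathcal A$ be the sum of $\bar x_eA(e)$ over the fresh inner nodes $e$. Then*
$$\mathrm{length}(E')+\sum_{c\in\mathcal F}\bar x_c\,d(p_c,\Gamma')\le520M\mathcal A+16\sum_{\text{leaves }c\in\mathcal F}\bar x_c\rho_c .$$

**Proof:** *The frontier.* We keep a list of *marks* $(v,\tau)$, initially empty. It defines the 1-Lipschitz function
$$D(z)=\min\Big\{d(z,\Gamma),\ \min_{(v,\tau)}\big(d(z,v)+\tau\big)\Big\}.$$
Call a node $c$ *far* if $D(p_c)>4\rho_c$. Let $\mathcal F$ consist of the first node on each root-to-leaf path that is far or is a leaf.

No node of $\mathcal Q$ is far. So a far node $c\in\mathcal F$ has an inner parent $u$, and $u$ is not far. The Lipschitz property gives
$$3\rho_c<D(z)\le5\rho_u\qquad\text{for all }z\in R_c\cup\{p_c\}.\tag{5}$$

The *load* of $v$ is the sum of $\bar x_c$ over the far nodes $c\in\mathcal F$ with $v\in R_c$. While some $v$ has load above $1/3$, add the mark $(v,D(v)/2)$ and recompute $D$ and $\mathcal F$. This halves $D(v)$, which exceeded $3\delta_0$ by (5). So the process stops after $O(|X|\log(|X|b^s))$ marks, and then (a) holds. Since $D$ only decreases, an inner node stays inner.

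*Strands near a mark.* Give each strand $\gamma$ from a fresh inner node $e$ the weight $\mu(\gamma)=\bar x_e\Pr[\gamma]$, and write $\rho(\gamma)=\rho_e$. Then
$$\sum_\gamma\mu(\gamma)\big(\ell(\gamma)+\rho(\gamma)\big)=\mathcal A .$$
A node $c$ with an inner parent is picked by strands of total weight $\bar x_c$.

For a mark $\zeta=(v,\tau)$, consider the nodes counted in the load of $v$ when $\zeta$ was added. Let $\mathcal C(\zeta)$ be the set of strands that pick at least one of them, and let $\mu(\zeta)$ be the total weight of these strands. By (5), each counted node $c$, with parent $u$, satisfies $d(p_c,v)\le\rho_c\le\tau\le\frac52\rho_u$. By Lemma 2.4, one strand picks at most $M$ of them. Therefore
$$\mu(\zeta)\ge1/(3M).\tag{6}$$
Moreover, the curve of every $\gamma\in\mathcal C(\zeta)$ passes within $\tau$ of $v$, and $\tau\le5\rho(\gamma)$.

*The edges.* Scan the marks in order of increasing $\tau$. Retain $(v,\tau)$ if $d(v,v')>2(\tau+\tau')$ for every mark $(v',\tau')$ retained so far. Let $\Gamma'$ consist of $\Gamma$ and the points of the retained marks. Every mark $(v,\tau)$ has a retained point within $4\tau$ of $v$, so
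$$d(z,\Gamma')\le4D(z)\qquad\text{for all }z.\tag{7}$$
Contract $\Gamma$ to one point. Let $E'$ be the edges of a minimum spanning tree of $\Gamma'$ in the resulting shortest path metric.

To bound the length of $E'$ we construct capacities. Every strand $\gamma$ that belongs to some $\mathcal C(\zeta)$ contributes the following.

1. Capacity $\mu(\gamma)$ on each edge of its curve.

2. For each retained mark $\zeta=(v,\tau)$ with $\gamma\in\mathcal C(\zeta)$, capacity $\mu(\gamma)$ on an edge from $v$ to the nearest point of the curve. The values $\tau$ of these marks sum to at most $5\rho(\gamma)$ if there is one of them. If there are more, they sum to at most $\ell(\gamma)$, by Fact 2 applied to the nearest points.

3. Let $\zeta=(v,\tau)$ be the earliest mark with $\gamma\in\mathcal C(\zeta)$. Just before it was added, $D(v)=2\tau$.
   - If $d(v,\Gamma)=2\tau$, join the curve to $\Gamma$ by a shortest edge, with capacity $\mu(\gamma)$.
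   - Otherwise some earlier mark $\zeta'=(v',\tau')$ has $d(v,v')+\tau'=2\tau$. Join the curve to the curve of each $\gamma'\in\mathcal C(\zeta')$ by a shortest edge, with capacity $\mu(\gamma)\mu(\gamma')/\mu(\zeta')$.

   In both cases the total capacity is $\mu(\gamma)$, and each edge has length at most $3\tau\le15\rho(\gamma)$.

The sum of capacity times length is at most $20\mathcal A$.

Let $S\subseteq X\setminus\Gamma$ contain the point of a retained mark. We claim that the cut $S$ has capacity at least $1/(12M)$. Call a mark $\zeta$ *enclosed* if the strands of $\mathcal C(\zeta)$ whose curves meet $S$ have weight at least $\mu(\zeta)/2$. If the retained mark is not enclosed, then by (6) its edges of type 2 supply at least $1/(6M)$.

Otherwise let $\zeta^*$ be the earliest enclosed mark. Take any $\gamma\in\mathcal C(\zeta^*)$ whose curve meets $S$. If the curve also leaves $S$, its edges of type 1 supply $\mu(\gamma)$. If it lies inside $S$, its edges of type 3 lead either to $\Gamma$ or to the strands of a mark earlier than $\zeta^*$. Such a mark is not enclosed, so these edges supply at least $\mu(\gamma)/2$. Summing over $\gamma$ gives at least $\mu(\zeta^*)/4$, which proves the claim.

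By Fact 1, the length of $E'$ is at most $2\cdot12M\cdot20\mathcal A=480M\mathcal A$.

*The distances to $\Gamma'$.* A node $c\in\mathcal F$ that is not far is a leaf, and (7) gives $d(p_c,\Gamma')\le16\rho_c$.

For the far nodes, fix a strand $\gamma$ from a fresh inner node. Consider the far nodes $c\in\mathcal F$ that it picks, and put $\tau_c=D(p_c)$. By (5), $\tau_c\le10\rho(\gamma)$. Scan these nodes in order of decreasing $\tau_c$. Keep $c$ if $d(p_c,p_{c'})>(\tau_c+\tau_{c'})/8$ for every $c'$ kept so far. Otherwise assign $c$ to a kept node $c'$ that violates this inequality.

If $c$ is assigned to $c'$, then $d(p_c,p_{c'})\le\tau_{c'}/4$, and hence $\tau_c\ge\frac34\tau_{c'}$. With (5) this gives $\rho_c\le\tau_{c'}\le8\rho_u$, where $u$ is the parent of $c$. By Lemma 2.4, each kept node accounts for at most $M$ nodes, itself included.

If at least two nodes are kept, their values $\tau_c$ sum to at most $8\ell(\gamma)$ by Fact 2. In every case, therefore, $\sum_c\tau_c\le10M(\ell(\gamma)+\rho(\gamma))$. Sum this over the strands with weights $\mu(\gamma)$ and apply (7). The far nodes contribute at most $40M\mathcal A$ to the left side of (b). □

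### 3.3 Rounding the LP on the tree

We first describe a randomized procedure. It maintains a set of bought edges and a set of *active* nodes. An active node is *open*, *pending*, a *candidate*, or a *collected* leaf. The open and pending nodes are grouped into *runs*. Initially there is one run, whose only node is the open root. We apply the following steps until only collected leaves remain.

**Step 1–EXTEND:** Take an open node $u$ and draw a chain $c_1,\dots,c_b$ from $\mathcal D_u$. Buy $p_up_{c_1}$, $q_{c_b}q_u$, and $p_cq_c$ for each fresh $c$ in the chain. Replace $u$ in its run by the nodes of the chain. The continuing ones become open and the fresh ones become pending.

**Step 2–THIN:** Take a run with no open node. It has bought the curve of a strand. Apply Lemma 3.2, with $\Gamma$ the points of this curve and $\mathcal Q$ the pending nodes of the run. Buy $E'$ and delete the run. Each $c\in\mathcal F$ becomes a candidate. It records the value $\bar x_c$ and its *link*, a shortest edge from $p_c$ to $\Gamma'$.

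**Step 3–SAMPLE:** Take a candidate $c$. With probability $1-\bar x_c$, discard it. Otherwise buy its link, and then collect $c$ if it is a leaf, or start a new run with $c$ open if it is not.

Each node is extended at most once and sampled at most once, so there are at most $3|\mathcal T|$ steps. At the end the bought edges are connected, and they contain $r$ and $p_c$ for every collected $c$.

We now define estimators for the cost and the profit.

**Costs:** Let $K=521M$. Let $H(u)$ be the sum of $(x_e/x_u)A(e)$ over the fresh proper descendants $e$ of $u$. The estimator $\tilde C$ is the length bought so far, plus

- $\bar\ell(u)+KH(u)$ for each open node $u$;
- $K(A(e)+H(e))$ for each pending node $e$;
- $\bar x_c\big(\text{length of the link of }c+\bar\ell(c)+KH(c)\big)$ for each candidate $c$.

**Lemma 3.3** *No step increases $\tilde C$ in expectation. Initially $\tilde C\le38KL$.*

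**Proof:** EXTEND and SAMPLE preserve the expectation, by the definitions of $\bar\ell$ and $H$. Before THIN, the pending nodes of the run contribute
$$K\mathcal A+K\sum_{\text{fresh }c\in\mathcal F}\bar x_cA(c)+K\sum_{c\in\mathcal F}\bar x_cH(c).$$
The last sum passes to the candidates. The middle sum pays for $\bar x_c\bar\ell(c)$ when $c$ is a fresh non-leaf node, and for the leaf terms in Lemma 3.2(b).

The continuing nodes of $\mathcal F$ picked by one strand account for disjoint portions of its curve. So their terms $\bar x_c\bar\ell(c)$ sum to at most $\mathcal A$. The term $K\mathcal A$ pays for these and for the $520M\mathcal A$ in Lemma 3.2(b).

The initial bound follows from Lemma 3.1. □

**Profits:** Fix an uncovered group $g$. Put $F_u(v)=f_u(g,v)/x_u$ and $F_u=\sum_{v\in g}F_u(v)\le1$. The *mass* of a candidate $c$ is $\bar x_cF_c$. The mass of any other active node $u$ is $F_u$. Let $Z_g$ be the total mass.

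Each active node $u$ carries positive weights $\omega_u(v)$ for $v\in g$, with sum $\|\omega_u\|$. At the root all weights are 1. In EXTEND each child copies the weights of its parent, and a continuing child then halves the weights outside its core. In THIN each candidate copies the weights of the pending node at or above it.

Define
$$\psi(z)=\begin{cases}z(2-\ln z)&0\le z\le1,\\ z+1&z\ge1,\end{cases}$$
with $\psi(0)=0$. This function is concave, and its slope is at least 1 everywhere.

Consider a run whose first node had weights $\omega^0$. For a node $u$ of the run, let
$$\xi_u(v)=3\log\frac{\|\omega_u\|}{\omega^0(v)}+3(s+4)+\mathbf 1[u\text{ is open}].$$
If $F_u(v)>0$ then $v\in R_u$, so Lemma 2.3 gives $\omega_u(v)\ge2^{-(s+4)}\omega^0(v)$. In that case
$$\xi_u(v)\ge3\log\frac{\|\omega_u\|}{\omega_u(v)}\ge0.\tag{8}$$
The *reserve* of the run is
$$\sum_u\sum_{v\in g}F_u(v)\,\xi_u(v)\ +\ (3s+14)\sum_{v\in g}\psi\Big(\sum_uF_u(v)\Big),\tag{9}$$
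where $u$ ranges over its open and pending nodes. A leaf candidate has reserve 0. Any other candidate $c$ has $\bar x_c$ times the reserve of the run that it would start.

Let $\Pi_g$ be the sum, over ordered pairs of distinct active nodes, of the product of their masses. Let $Q_g$ be $\Pi_g$ plus $2b$ times the sum of all reserves.

**Lemma 3.4** *Every step preserves $Z_g$ in expectation, and no step increases $Q_g$ in expectation. Initially $Q_g\le\Lambda$, for an integer $\Lambda=O(bs\log N)$ that does not depend on $g$.*

**Proof:** The claim about $Z_g$ follows from the conservation of $f$. SAMPLE preserves the expectation of $Q_g$, because $Q_g$ is affine in the mass and the reserve of a single candidate.

*EXTEND.* By conservation, the pairs that involve a node outside the new chain keep their total contribution to $\Pi_g$ in expectation.

Call a node of the chain *major* if it is continuing and its core holds more than half of $\|\omega_u\|$. Call it *minor* otherwise. Since cores are disjoint, the chain has at most one major node. Since every $F_c\le1$, the pairs inside the chain add at most $2b\sum_{c\text{ minor}}F_c$ to $\Pi_g$.

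A major node has $\xi_c(v)\le\xi_u(v)$. A minor node has $\xi_c(v)\le\xi_u(v)-1$. For a fresh node this holds because it is not open. For a continuing node it holds because $\|\omega_c\|\le\frac34\|\omega_u\|$ and $3\log\frac43>1$.

Thus the expected decrease of the first sum in (9) is at least the expectation of $\sum_{c\text{ minor}}F_c$. The second sum does not increase in expectation, by Jensen's inequality. So the reserve pays for the new pairs.

*THIN.* Let $\hat F(v)=\sum_{e\in\mathcal Q}F_e(v)$ and $\hat F=\sum_v\hat F(v)$. Each pending node $e$ is replaced by candidates of total mass $F_e$. So $\Pi_g$ grows by at most $\sum_eF_e^2\le\hat F$.

A non-leaf candidate below $e$ would start its run with
$$\xi(v)=3\log\frac{\|\omega_e\|}{\omega_e(v)}+3s+13 .$$
By (8), the first sums of the reserves therefore grow by at most $(3s+13)\hat F$ in total.

For the second sums, fix $v$. Let $F'=\sum\bar x_cF_c(v)$, taken over the non-leaf nodes $c\in\mathcal F$ with $v\in R_c$. By Lemma 3.2(a), the values $\bar x_c$ of these nodes sum to at most $1/3$, and so $3F'\le1$. Using Jensen's inequality and then the bound on the slope of $\psi$,
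$$\sum_c\bar x_c\psi(F_c(v))\le\tfrac13\psi(3F')=\psi(F')-F'\ln3\le\psi(F')-F'\le\psi(\hat F(v))-\hat F(v).$$
The second terms of the reserves thus fall by at least $(3s+14)\hat F$. Altogether the reserves fall by at least $\hat F$, which pays for the growth of $\Pi_g$.

*The initial value.* At the start $\Pi_g=0$, and the first sum in (9) is at most $3\log N+3s+13$. By concavity, $\sum_v\psi(F_{u_0}(v))\le N\psi(1/N)=2+\ln N$. □

Put $\theta=1/(4\Lambda)$. The estimator for the profit is
$$\tilde P=\sum_g(\theta Z_g-\theta^2Q_g).$$

**Lemma 3.5** *Initially $\tilde P\ge\theta k'/4$. At the end, $\tilde P$ is at most the number of uncovered groups that the bought edges reach.*

**Proof:** Initially $\sum_gZ_g\ge k'/2$ and $\theta Q_g\le1/4$, which gives the first claim.

At the end there are no reserves and every mass is at most 1, so $Z_g^2\le Q_g+Z_g$. Hence
$$\theta Z_g-\theta^2Q_g\le2\theta Z_g-\theta^2Z_g^2 .$$
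The right side is at most 1, and it is 0 when $Z_g=0$. If $Z_g>0$, then some collected leaf serves a vertex of $g$. □

**Theorem 3.1** *Given $U\ge\mathrm{OPT}>0$ and $k'\ge1$ uncovered groups, we can deterministically find a tree through $r$ that meets some number $k''\ge1$ of them and costs*
$$O(b^2s^3\log b\,\log N)\cdot U\cdot k''/k'.$$
*The running time is $(nb)^{O(s)}$ times a polynomial in the input size.*

**Proof:** Let $\lambda=\theta k'/(8\cdot38KL)$ and $\Psi=\tilde P-\lambda\tilde C$. By Lemmas 3.3 and 3.5, initially $\Psi\ge\theta k'/8$. By Lemmas 3.3 and 3.4, every step has an outcome that does not decrease $\Psi$.

A step has at most $|\mathcal T|$ outcomes. The quantities $\bar\ell$ and $H$ can be computed bottom-up on $\mathcal T$. So we can evaluate $\Psi$ for every outcome to within $\theta/(100|\mathcal T|)$, using polynomially many bits for the logarithms, and choose the best. The total loss over all steps is less than $\theta/8$, so $\Psi>0$ at the end.

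By Lemma 3.5, the bought edges then reach $k''\ge1$ uncovered groups. Their length is less than $k''/\lambda=O(\Lambda ML)\,k''/k'$. Multiplying by $\eta=16U/L$ gives the bound on the cost. The running time follows from Lemma 2.1. □

**Theorem 3.2** *Let $b\ge2$ and $s\ge1$ be integers with $b^s\ge\log m+6$. The group Steiner tree problem on undirected graphs with nonnegative edge costs has a deterministic $O(b^2s^3\log b\,\log N\log k)$ approximation algorithm. Its running time is $(nb)^{O(s)}$ times a polynomial in the input size.*

**Proof:** Let $U_0$ be the largest distance from $r$ to a group. Then $U_0\le\mathrm{OPT}\le kU_0$. The cases $U_0=0$ and $U_0=\infty$ are trivial. Otherwise try $U=2^iU_0$ for $0\le i\le\lceil\log k\rceil$.

For each guess, run the algorithm of Theorem 3.1 repeatedly until all groups are covered, abandoning the guess if an LP is infeasible. Take a spanning tree of the union of the trees found, and return the cheapest result over all guesses.

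Some guess lies in $[\mathrm{OPT},2\,\mathrm{OPT}]$. For that guess every LP is feasible, and the ratios $k''/k'$ sum to at most $1+\ln k$. □

Theorem 1.1 follows by taking $\varepsilon\le1$, $s=\lceil3/\varepsilon\rceil$ and $b=\lceil(\log m+6)^{\varepsilon/3}\rceil$. Taking $b=2$ gives the other end of the trade-off.

**Corollary 1** *On the same graphs, a ratio of $O(\log N\log k\,(\log\log m)^3)$ can be achieved deterministically in time $n^{O(\log\log m)}$ times a polynomial in the input size.*

## 4 Conclusions

We have shown that the $O(\log N\log k)$ guarantee for trees extends to all undirected graphs with nonnegative edge costs, up to a factor $\log^\varepsilon m$, in deterministic polynomial time. This factor comes from the branching $b$. The branching must grow for the interval tree to have polynomial size, and the rounding pays for it in Lemmas 2.4 and 3.4.

Whether $O(\log N\log k)$ itself is achievable in polynomial time remains open. The history exchanges of [2, 11] avoid a similar loss in greedy algorithms, and it would be interesting to combine them with our rounding. For unrestricted group sizes, we do not know whether the quasi-polynomial time ratio $O(\log^2k/\log\log k)$ can be attained in polynomial time.
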